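\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{problem*}{Problem}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\imp}{\mathbf{1}}
\newcommand{\Tower}{\textup{\textsc{Tower}}}

\title{\LARGE \bf Recursive Sensitivity Analysis for Linear Assignment:\\
A Closed Form, and Tower-Completeness of the Exact Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What is the limit of the recursion by which Michael, Wood, Manzie and Shames construct simultaneous tolerance intervals for all weights of a linear assignment problem? We prove that on a graph with $m$ edges the recursion passes through at most $2^{O(m^2)}$ linear regimes, whatever the weights. From the start of the last regime, the limit is given by a triangular linear system. For rational weights it is therefore rational and computable. We then prove that deciding whether the limiting intervals contain given error bounds is \Tower-complete under elementary reductions, even with integer weights, a unique optimum and maximum degree three. Thus no fixed stack of exponentials bounds the time needed to find the exact limit, or its number of digits, although the iterates converge geometrically.
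\end{abstract}

\section{Introduction}

When vehicles are assigned to targets using measured distances, one would like to know whether measurement errors could have changed the answer. A convenient certificate gives each weight an interval, such that the assignment stays optimal while all weights move independently within their intervals. If the intervals contain the error bounds, no reassignment is needed.

For the linear assignment problem (LAP), changes in one weight are treated in \cite{lin,volgenant}, and changes in the weights at one vertex in \cite{liu}. A common bound on all changes leads to the stability radius \cite{sotskov}, whose smoothed behavior is studied in \cite{friedlander}. Michael, Wood, Manzie and Shames \cite{source} obtain an individual bound for every edge. With $N$ tasks, they move each weight by $1/(2N)$ of its single-edge sensitivity, recompute the sensitivities, and repeat. They prove convergence to a \emph{critical} perturbation, one that cannot be enlarged, and use the limit to certify assignments. They leave a closed form for the limit as future work. We know of no later result on this question, or on whether the limit is rational and the certification test decidable.

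The step of the recursion is a relative of the safe rule for packing programs \cite{py}, and a similar rule is iterated in \cite{kvy}. It is a piecewise linear map. General maps of this kind simulate Turing machines \cite{kcg,ss}, so decidability cannot be taken for granted. It is also known that predicting a particular algorithm can be harder than solving the underlying problem: for the simplex method there are NP-hardness \cite{ds} and PSPACE-completeness \cite{fs} results. We adopt this point of view.

This paper settles the question in two parts. First, the recursion always becomes linear, after a number of regime changes bounded in terms of the graph alone. This gives a closed form and an exact algorithm. The regime bound and the closed form apply to any linear objective over a set of $0/1$ vectors. Second, the certification test is complete for the class \Tower\ of \cite{schmitz}. It is therefore decidable but, unconditionally, not in exponential time, doubly exponential time, or any fixed iterate of these. The reduction uses the description of the elementary functions by arithmetic terms, due to Mazzanti \cite{mazzanti} and Marchenkov \cite{marchenkov}.

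The lower bound concerns the \emph{exact limit of this recursion} in the worst case. Approximating the limit is easy. So is finding some other critical perturbation, for instance by spending the current sensitivities in full, one edge at a time.

Section~\ref{sec:form} states the problem, and Section~\ref{sec:closed} derives the closed form. Sections~\ref{sec:trees} and~\ref{sec:arith} prepare the reduction, which Section~\ref{sec:cert} carries out. Section~\ref{sec:conc} lists what remains open.

\section{Problem Formulation}\label{sec:form}

Let $\mathcal G$ be a bipartite graph with $N$ tasks, at least $N$ agents, and a set $\mathcal E$ of $m$ weighted edges. An assignment is a matching that covers the tasks. As in \cite{source}, the assignment $\Pi^*$ of least weight is assumed unique. Let $\mathcal C$ be the family of symmetric differences $\Pi\triangle\Pi^*$ over all assignments $\Pi\ne\Pi^*$. We assume that $\mathcal C$ covers $\mathcal E$, so that all sensitivities are finite.

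Put $h=1/(2N)$. After $k$ iterations, Algorithm~1 of \cite{source} has changed the weight of $e$ by an amount $d_e(k)\ge0$, upward if $e\in\Pi^*$ and downward otherwise. For $C=\Pi\triangle\Pi^*$, let the \emph{slack} $L_C(k)$ be the current cost of $\Pi$ minus that of $\Pi^*$. Starting from $d(0)=0$, the algorithm is
\begin{equation}\label{eq:rec}
\begin{aligned}
L_C(k)&=L_C(0)-\textstyle\sum_{e\in C}d_e(k),\\
s_e(k)&=\min\{L_C(k): e\in C\in\mathcal C\},\\
d_e(k+1)&=d_e(k)+h\,s_e(k).
\end{aligned}
\end{equation}
Here $s_e$ is the absolute value of the element-wise sensitivity. Since $h|C|\le1$, slacks stay nonnegative. Following a minimizing set for one step gives $s_e(k+1)\le(1-h)s_e(k)$, so
\begin{equation}\label{eq:geo}
0\le d_e(\infty)-d_e(k)\le(1-h)^k s_e(0).
\end{equation}
The optimality test of \cite[Sec.~VI]{source} is the following.

\begin{problem*}[Certification]
Given $\mathcal G$, rational weights and rational error bounds $\bar\epsilon_e\ge0$, decide whether $\bar\epsilon_e\le d_e(\infty)$ for every edge $e$.
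\end{problem*}

\begin{definition}
Let $\tow_0(x)=x$ and $\tow_{r+1}(x)=2^{\tow_r(x)}$. A bound is \emph{elementary} if it is at most $\tow_r(n)$ for a fixed $r$, where $n$ is the input length. The class \Tower\ consists of the problems decidable in time $\tow_{f(n)}(1)$ for an elementary $f$. Completeness refers to many-one reductions that run in elementary time \cite{schmitz}.
\end{definition}

We write $S$ for the shift, $(Sy)(k)=y(k+1)$, and $y_+$ for $\max(y,0)$. Constants in $O(\cdot)$ are absolute.

\section{Closed Form of the Limit}\label{sec:closed}

We first study the minimum of several sequences, each of which obeys a linear recurrence while it is smallest and decreases no faster at other times.

\begin{lemma}\label{lem:switch}
Let $a_1,\dots,a_n\ge0$. Let $g_1,\dots,g_n$ satisfy $P(S)g_i=0$, where $P$ is monic of degree $q$ with nonnegative real roots. Let $L_1,\dots,L_n$ be sequences on an interval $J$ of times, and call $i$ \emph{active} at $k$ if $L_i(k)=\mu(k):=\min_jL_j(k)$. Suppose that for $k,k+1\in J$,
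\begin{equation}\label{eq:super}
L_i(k+1)\ge a_iL_i(k)-g_i(k),
\end{equation}
with equality if $i$ is active at $k$. Then $J$ splits into $O(3^qn^7)$ intervals, each having an index that is active throughout.
\end{lemma}

\begin{proof}
A sequence $y$ with $P(S)y=0$ has at most $3^q$ runs of constant sign, counting zero as a sign. This follows by induction on $q$. Indeed, on a run of $(S-a)y$ the sequence $y(k)/a^k$ is monotone if $a>0$, while for $a=0$ the sign of $y$ is constant after the first step.

For each pair with $a_j\ne a_l$, define the \emph{threshold} $\theta=(g_j-g_l)/(a_j-a_l)$. The sequences $g_j-g_l$ and $(S-a_i)\theta+g_i$ are annihilated by $P(S)$. Split $J$ into $O(3^qn^3)$ pieces on which all of them have constant sign.

Fix a piece and a threshold. Suppose $\mu$ crosses it upward, meaning $\mu(k)\le\theta(k)$ and $\mu(k+1)>\theta(k+1)$. If $i$ is active at $k$, then
\[
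\theta(k+1)<L_i(k+1)\le a_i\theta(k)-g_i(k).
\]
Hence $(S-a_i)\theta+g_i$ is negative on the whole piece. By \eqref{eq:super}, $L_i>\theta$ at every later time in the piece, so $i$ cannot be active at the start of another upward crossing. There are thus at most $n$ upward crossings.

We can therefore cut each piece into $O(n^3)$ parts on which no inequality $\mu>\theta$ changes its truth value. Put $\phi_i=a_i\mu-g_i$. A difference $\phi_j-\phi_l$ equals $(a_j-a_l)(\mu-\theta)$ or $g_l-g_j$. On a part it is therefore everywhere nonnegative or everywhere nonpositive.

Within a part, keep an active index until it ceases to be active. If $j$ is replaced by $l$ at time $k+1$, then
\[
\phi_l(k)\le L_l(k+1)<L_j(k+1)=\phi_j(k).
\]
So $\phi_l\le\phi_j$ throughout the part, and $\phi_l\ne\phi_j$. No index can return, and the part splits into at most $n$ intervals.
\end{proof}

\begin{definition}
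A \emph{chain} is a sequence $C_1,\dots,C_t\in\mathcal C$ whose blocks $E_j=C_j\setminus\bigcup_{i<j}C_i$ are nonempty. It is \emph{complete} if the blocks cover $\mathcal E$. It is \emph{valid} at time $k$ if $s_e(k)=L_{C_j}(k)$ for all $j$ and all $e\in E_j$.
\end{definition}

While a complete chain is valid, \eqref{eq:rec} is linear.

\begin{theorem}\label{thm:closed}
For arbitrary real weights, the time axis splits into at most $2^{O(m^2)}$ intervals, on each of which one complete chain is valid. Let the last interval start at $K$ and have chain $C_1,\dots,C_t$. Then $d_e(\infty)=d_e(K)+z_j$ for $e\in E_j$, where
\begin{equation}\label{eq:closed}
z_j=\frac1{|E_j|}\Big(L_{C_j}(K)-\sum_{i<j}|C_j\cap E_i|\,z_i\Big).
\end{equation}
In particular, rational weights have a rational limit.
\end{theorem}

\begin{proof}
The empty chain is always valid. Suppose that a chain with union $F\ne\mathcal E$ is valid on an interval $J$. On $J$, its slacks obey a triangular linear recurrence with diagonal entries $1-h|E_j|\ge0$. Hence each $s_e$ with $e\in F$ agrees on $J$ with a sequence annihilated by
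\[
P(S)=\textstyle\prod_j\big(S-1+h|E_j|\big).
\]
For each $C\in\mathcal C$ not contained in $F$, put
\[
a_C=1-h|C\setminus F|,\qquad g_C=h\textstyle\sum_{e\in C\cap F}s_e .
\]
Then \eqref{eq:super} holds, since $s_e\le L_C$ for $e\in C$. If $C$ has the least slack among these sets, then $s_e=L_C$ for every $e\in C\setminus F$, and equality holds.

By Lemma~\ref{lem:switch}, with $n\le2^m$ and $q\le m$, the interval $J$ splits into $2^{O(m)}$ intervals. On each, appending the active set gives a longer valid chain. After at most $m$ such refinements all chains are complete, which proves the first claim.

After time $K$, every edge of $E_j$ gains $z_j=h\sum_{k\ge K}L_{C_j}(k)$. The slack $L_{C_j}$ is then a sensitivity, so it tends to zero. Thus $L_{C_j}(K)=\sum_{i\le j}|C_j\cap E_i|z_i$, which is \eqref{eq:closed}.
\end{proof}

The proof uses only $L_C(0)\ge0$ and $h|C|\le1$. It therefore covers the same recursion for shortest paths, spanning trees, tours, or any other family of $0/1$ solutions.

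\begin{example}
The running example of \cite{source} has cost matrix
\[
\begin{bmatrix}91&33&15\\5&86&92\\85&9&42\end{bmatrix}
\]
and optimum $\{13,21,32\}$. Let $C_1,\dots,C_5$ be the sets with initial slacks $51,181,157,163,190$. At time $2$ their slacks $L_1,\dots,L_5$ are $(34,191,193,209,245)/6$. Under the chain $C_1,\dots,C_4$, the quantity $L_2-3L_1$ is halved at each step. Both $L_3-L_2$ and $L_4-L_2$ obey $y\mapsto 5y/6+L_1/3$, and $L_5=L_1+L_3+L_4-L_2$. So the chain stays valid, and \eqref{eq:closed} gives the signed limit
\[
\frac1{36}\begin{bmatrix}-1963&-459&459\\1693&-1807&-1753\\-1693&459&-459\end{bmatrix}.
\]
The intervals in \cite[Table~III]{source} are narrower than this limit; they leave slack $17$ on $C_1$.
\end{example}

\begin{prop}\label{prop:upper}
For rational input of length $n$, the limit can be computed exactly in time $\tow_H(n)$, with $H=2^{O(m^2)}$. Hence Certification belongs to \Tower.
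\end{prop}

\begin{proof}
From a time $k_0$, extend the trajectory linearly according to a complete chain. The chain is valid for as long as $L_C-L_{C_j}\ge0$ for all $j$ and all $C$ meeting $E_j$. These differences are annihilated by $(S-1)P(S)$. After at most $m$ steps they are therefore combinations of terms $k^ia^k$, where $i\le m$ and $a\in(0,1]$ is a multiple of $h$. Their coefficients are rationals with $\mathrm{poly}(n+k_0)$ bits.

Distinct bases have ratio at least $1+h$, so the leading term determines the sign beyond time $2^{\mathrm{poly}(n+k_0)}$. By simulating that far we learn when each chain fails, or that it never does. Follow a chain that lasts longest, and repeat. This greedy choice needs no more intervals than the partition in Theorem~\ref{thm:closed}, and each costs a bounded number of exponentiations. Finish with \eqref{eq:closed}.
\end{proof}

\section{Trees of Cycles}\label{sec:trees}

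The hard instances consist of alternating cycles glued in the pattern of a tree. Bipartiteness imposes a parity condition. Call a rational \emph{even} if its reduced denominator is odd, and \emph{odd} if that denominator is twice an odd number. Both classes are dense, and they add like even and odd integers.

A \emph{tree system} is a tree with a positive rational \emph{private rate} $p_v$ at each node and a positive odd rate $\kappa_{vw}$ on each edge. Each total $p_v+\sum_w\kappa_{vw}$ must be even, and the totals must sum to at most $1/2$. From positive integer initial values, it evolves by
\begin{equation}\label{eq:tree}
SL_v=(1-p_v)L_v-\sum_{w\sim v}\kappa_{vw}\min(L_v,L_w).
\end{equation}

\begin{lemma}\label{lem:real}
From a tree system one can construct, in elementary time, a square LAP with nonnegative integer weights, a unique optimum and maximum degree three, in which each node $v$ has an edge $e$ with $d_e(\infty)=h\sum_{k\ge0}L_v(k)$.
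\end{lemma}

\begin{proof}
Let $N$ be a large odd multiple of the odd parts of all denominators. For each $v$ take a cycle of even length $2N(p_v+\sum_w\kappa_{vw})$, with alternately assigned and unassigned edges. On it mark vertex-disjoint paths of the odd lengths $2N\kappa_{vw}$, each beginning and ending with an assigned edge. For each tree edge, identify the two corresponding paths, agents with agents.

Direct assigned edges from tasks to agents, and the other edges from agents to tasks. A directed cycle that uses the unshared part of a leaf's cycle must continue along the shared path and close up. Removing leaves in turn shows that the chosen cycles are the only alternating cycles.

Give one unshared, unassigned edge of each cycle the weight $L_v(0)$, and all other edges weight zero. At most $N/2$ tasks have been used. Add a disjoint alternating cycle of slack one to reach exactly $N$.

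Every assignment differs from the optimum by disjoint alternating cycles. So an unshared edge of cycle $v$ has sensitivity $L_v$, and an edge shared with $w$ has sensitivity $\min(L_v,L_w)$. Thus \eqref{eq:rec} becomes \eqref{eq:tree}, and any unshared edge serves as $e$.
\end{proof}

We next build a \emph{clock}, a star whose center changes its decay at an extremely late time. Fix an integer $r\ge3$, small numbers $0<\omega\le\eta$, and an odd rate $\kappa\le\eta\omega/r$. The \emph{speed} of a positive sequence $y$ at time $k$ is $\omega^{-1}\ln(y(k)/y(k+1))$. A multiplier $1-x\omega$, with $x$ bounded, gives speed $x+O(\eta)$.

Put $\kappa_0=\dots=\kappa_{r-1}=\kappa$. Choose odd rates $\kappa_r=(1+O(\eta))\omega$ and $R_{r+1}=(2+O(\eta))\omega$, and set $R_j=R_{j+1}+2\kappa_j$ for $0\le j\le r$. The center $a$ has one leaf $b_0$ and two identical leaves $b_j$ for each $1\le j\le r$. Leaf $b_j$ has private rate $R_j$ and edge rate $\kappa_j$. The center is also joined to an outside node $v$, at an odd rate of at most $3\omega/2$. This rate and its private rate add up to $R_{r+1}$. All totals in the star are even.

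Using node names for their values, start from $a=b_0=1$ and $b_1=\dots=b_r=\Lambda$. The integer $\Lambda$ is chosen so that
\[
\kappa(\Lambda-1)\ge\sqrt\Lambda,\qquad (1-\kappa/2)^{\Lambda-1}\le\kappa/2 .
\]

\begin{lemma}\label{lem:clock}
There is a finite $T\ge\tow_{r-1}(\sqrt\Lambda)$, independent of $v$ and its edge rate, with the following property. As long as $a\le L_v$, the speed of $a$ is $4+O(\eta)$ before $T$, and $2+O(\eta)$ from $T+\Lambda$ on. If $L_v$ falls below $a$ after $T+\Lambda$, the speed of $a$ stays at most $2+O(\eta)$.
\end{lemma}

\begin{proof}
While $a\le L_v$ the star evolves independently of $v$, and we analyze that evolution. Let $T_0=0$, and let $T_j$ be the first time with $b_j\le a$. We show inductively that the leaves drop below $a$ in order and stay there. Stage $j$ runs from $T_{j-1}$ to $T_j$, and stage $r+1$ never ends. In stage $j$ the center has multiplier $1-R_j-f$, where $f$ is the sum of $\kappa_ib_i/a$ over the dropped leaves.

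Assume that $f\le2\kappa_{j-1}+\kappa/2$ at the start of the stage, as holds for $j=1$. The multiplier of $a$ is then at least $1-R_{j-1}-\kappa/2$. That of each dropped leaf is at most $1-R_{j-1}-\kappa$. So their ratios to $a$, and hence $f$, are multiplied by at most $1-\kappa/2$ at every step.

For a leaf $b_i$ that has not dropped, $X=b_i/a$ satisfies
\[
SX\ge\frac{(1-R_i)X-\kappa_i}{1-R_j}.
\]
For $i>j$, the right side is at least $(1+2\kappa)X-1\ge(1+\kappa)X$, since inductively $X\ge\Lambda$. For $i=j$ it is at least $X-1$. Therefore
\[
T_j-T_{j-1}\ge\Lambda(1+\kappa)^{T_{j-1}}-1 .
\]
The stage does end when $j\le r$. Indeed, $f$ is summable, so $a(k)/(1-R_j)^k$ stays above a positive constant. Then $b_j(k)/(1-R_j)^k$ loses at least a fixed amount per step. The stage lasts at least $\Lambda-1$ steps, after which the previously dropped leaves contribute at most $\kappa/2$ to $f$. This completes the induction.

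We obtain $\kappa T_1\ge\sqrt\Lambda$ and $\kappa T_j\ge2^{\kappa T_{j-1}}$. Take $T=T_r$. Before $T$, the relative loss of $a$ per step lies in $[R_r,R_1+\kappa]$. From $T+\Lambda$ on, it lies in $[R_{r+1},R_{r+1}+\kappa/2]$. If $L_v$ later falls below $a$, this loss can only be smaller, and the dropped leaves continue to shrink relative to $a$.
\end{proof}

\section{Arithmetic with Filters}\label{sec:arith}

A \emph{term} is built from $0$, $1$ and variables by the operations $a+b$, $(a-b)_+$, $ab$, $\lfloor a/b\rfloor$ and $2^a$ on natural numbers. We use the following published result.

\begin{prop}[\cite{mazzanti,marchenkov}]\label{prop:terms}
Every function on natural numbers that is computable in elementary time is given by a term.
\end{prop}

Divisors may be assumed nonzero: replace $b$ by $b+(1-b)_+$, and treat the case $b=0$ using the factor $(1-b)_+$. For a fixed Turing machine, ``input $x$ is accepted within $t$ steps'' is elementary in $(x,t)$. Substitute a term for the input and a stack of exponentials for $t$. This shows that deciding whether a variable-free term equals zero is \Tower-hard.

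We now evaluate terms by signal processing. Sequences in this section vanish before some time, and $\imp_t$ is the unit impulse at time $t$. Division by a polynomial in $S$ means solving the recurrence from zero initial data. Fix positive rationals $\sigma_1,\sigma_2$ and an integer $M\ge1$ with $\sigma_1^M\sigma_2=2$.

\begin{definition}
A \emph{filter} is a rational function of $S$ over $\mathbb Q$ whose poles lie in $\{1,\sigma_1,\sigma_2\}$ and whose denominator degree exceeds its numerator degree by at least two. A \emph{gate} is either the input sequence or $(\sum_iF_ig_i)_+$, for filters $F_i$ and earlier gates $g_i$. A \emph{circuit} is a rational linear combination of gates.
\end{definition}

Circuits are causal, time invariant, positively homogeneous, and closed under composition.

\begin{lemma}\label{lem:arith}
From a variable-free term of length $n$ and value $y$, one can construct circuits that map $\imp_0$ to $A\imp_t$ and to $yA\imp_t$, where $A\ge1$ and $t\le M\tow_{O(n)}(1)$. The number of gates and the filter degrees have an elementary bound in $n$ alone.
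\end{lemma}

\begin{proof}
Say that a real $y\ge0$ is \emph{computed} if two circuits give such a pair of impulses. Given several computed numbers, compose their circuits, choosing the first or second circuit at each stage. This produces all monomials of a given bounded degree as impulse amplitudes, with common $A$ and $t$. So every rational polynomial in these numbers is available as an amplitude, and it is computed if its value is nonnegative.

Let $a\ge0$ and $b\ge1$ be computed integers. Put $u(j)=a+b-bj$ and
\[
\chi=(u+1)_+-u_+-(u-b+1)_++(u-b)_+ .
\]
On the integers, $\chi(j)$ is $1$ at $j^*=\lfloor a/b\rfloor+1$ and $0$ elsewhere.

For $i\ge1$ and $\sigma\in\{1,\sigma_1,\sigma_2\}$, there is a filter whose response to $\imp_t$ is $j^i\sigma^j$ at time $t+1+j$, for $j\ge0$, and zero earlier. Its denominator is $(S-\sigma)^{i+1}$. Hence $Aj\chi(j)$, $Aj^2\chi(j)$ and $Aj\sigma^j\chi(j)$ are each a combination of four gates. They are impulses at a common time, with amplitudes in the ratio $1:j^*:\sigma^{j^*}$.

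Thus $\lfloor a/b\rfloor$ is computed. Taking $b=1$, so is $\sigma^a$, and hence so is $2^a=\sigma_1^{Ma}\sigma_2^a$. Finally,
\[
(a-b)_+=(a-b)\lfloor 2a/(a+b+1)\rfloor .
\]
Each operation composes a bounded number of earlier circuits and adds a bounded number of gates. It multiplies $A$ by numbers that are at least one. Its additional delay is $O(M)$ times a bound on the values of subterms. The stated estimates follow by induction.
\end{proof}

The tree system will supply two adjacent impulses of unknown relative size. The next lemma extracts single ones.

\begin{lemma}\label{lem:pulse}
Let $Q$ be a rational quadratic. There are two circuits of bounded size with the following property. If $Q(S)x=c_1\imp_t+c_2\imp_{t+1}$ with $c_1,c_2\ge0$, then each maps $x$ to a nonnegative multiple of one impulse, at a time no later than $t+6$. The two amplitudes sum to at least $c_0(c_1+c_2)$, for an absolute constant $c_0>0$.
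\end{lemma}

\begin{proof}
Put $q=Q(S)x/(S-1)^4$ and $p=4Q(S)x/(S-1)^5$. At time $t+j$,
\begin{align*}
q&=c_1\tbinom{j-1}3+c_2\tbinom{j-2}3,\\
p&=c_1(j-4)\tbinom{j-1}3+c_2(j-5)\tbinom{j-2}3,
\end{align*}
where a binomial is zero if its upper entry is below $3$. When defined, the ratio $p/q$ is $0$ for $j=4$, and at least $2$ for $j\ge7$. For $j=5$ and $j=6$ it is
\[
\frac{4c_1}{4c_1+c_2}\quad\text{and}\quad 1+\frac{10c_1}{10c_1+4c_2}.
\]
The circuit
\[
(p-\theta q)_+-2\big(p-\tfrac{\theta+\theta'}2q\big)_++(p-\theta'q)_+
\]
is positive when $q>0$ and $\theta<p/q<\theta'$, and is zero otherwise. Use the intervals $(0,1)$ and $(1/2,5/4)$. The first can contain only the ratio for $j=5$. The second contains that ratio only if $c_2<4c_1$, and the ratio for $j=6$ only if $2c_2>15c_1$. So each output has at most one nonzero entry.

The first output is nonzero if $c_1,c_2>0$. The second is nonzero if exactly one of them is positive. Continuity on the segment $c_1+c_2=1$, with homogeneity, gives $c_0$.
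\end{proof}

\section{Certification of an Assignment}\label{sec:cert}

In \eqref{eq:tree}, a small node drives a larger neighbor linearly and is unaffected by it. Two nodes of similar size take a positive part. A tree can therefore run a circuit for as long as its nodes remain ordered by size. We use clocks to open gaps so wide that the order survives the whole computation.

\begin{theorem}\label{thm:tower}
Certification is \Tower-complete under elementary reductions. Hardness holds for square instances with nonnegative integer weights, a unique optimum, maximum degree three and one nonzero error bound.
\end{theorem}

\begin{proof}
Membership is Proposition~\ref{prop:upper}. For hardness, take a variable-free term of length $n$ and value $y$.

\emph{Step 1: the circuit and the parameters.}
Lemma~\ref{lem:arith} gives a circuit that maps $\imp_0$ to $(2y-1)A\imp_t$. Apply it to both outputs of Lemma~\ref{lem:pulse} and add the results. We use this circuit after multiplying all sequences by $\rho^k$, which moves its poles to $\rho,\rho\sigma_1,\rho\sigma_2$. Call the rescaled circuit $\mathcal N$, and choose its quadratic to be
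\[
Q(S)=(S-\lambda)(S-\rho-\kappa).
\]
Step~2 implements $\mathcal N$ with at most $Z$ \emph{working nodes}. The bound $Z$ is elementary in $n$ and independent of all numerical parameters. Choose these parameters in the following order.
\begin{itemize}
\item Take $r$ a large constant multiple of $n$, and $\eta$ a small constant multiple of $1/Z$.
\item Take $\omega\le\eta$ so small that $Zr\omega$ is below a small constant, and an odd rate $\kappa\le\eta\omega/r$.
\item Take even $\rho,\lambda$ with $1-\rho=(4+O(\eta))\omega$ and $1-\lambda=(4.1+O(\eta))\omega$.
\item Take $\sigma_1=1+2/q$ for an odd integer $q\ge2/(\eta\omega)$. Let $M$ be maximal with $\sigma_1^M\le2$, and put $\sigma_2=2/\sigma_1^M$. Both $\rho\sigma_i$ are even and equal $\rho+O(\eta\omega)$.
\item After the coefficients in Step~2 are fixed, take $\Lambda$ sufficiently large.
\end{itemize}
All clocks use these parameters and so have the same $T$. By Lemmas~\ref{lem:clock} and~\ref{lem:arith}, an elementary $\Lambda$ ensures that
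\begin{equation}\label{eq:large}
\Lambda\ge1/\eta,\qquad t+\Lambda+\omega^{-1}Z\ln\Lambda\le\eta T .
\end{equation}

\emph{Step 2: gadgets.}
Each working node $v$ has its own clock and a \emph{pole} $\rho_v$. It may have children, a parent, and a partner $v'$ joined to it at rate $\kappa$. Its private rate is chosen so that the private, clock-edge and parent-edge rates sum to $1-\rho_v$. Whenever every working node is at most its parent and its clock center, \eqref{eq:tree} reads
\begin{equation}\label{eq:ideal}
SL_v=\rho_vL_v-\!\!\sum_{w\text{ child}}\!\!\kappa_{vw}L_w-\kappa\min(L_v,L_{v'}).
\end{equation}
The last term is absent if there is no partner.

A \emph{gadget} is a rooted tree of working nodes. Gadgets come in pairs, and the \emph{signal} $z$ of a pair is the value of its first root minus that of its second. We compute signals from \eqref{eq:ideal} with zero initial data; Step~4 justifies this. There are three constructions.

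\emph{Trigger.} Each gadget consists of partners $1$ and $2$, with root $1$. Node $2$ of the first gadget has pole $\lambda+\kappa$, and the other three nodes have pole $\rho+\kappa$. Let $x=(L_1-L_2)_+$ in the first gadget. In the second we will have $L_1\le L_2$. Hence $(S-\rho)z=\kappa x$.

\emph{Linear stage.} Take pairs with signals $z_i$, nonzero even $\gamma_i$ with $\sum|\gamma_i|\le\omega$, and two new roots with pole $\rho'$. Split $|\gamma_i|$ into two positive odd rates. If $\gamma_i<0$, use them to attach two copies of the first gadget of pair $i$ as children of the first root. Attach two copies of the second gadget to the second root in the same way. If $\gamma_i>0$, exchange the gadgets. The new signal satisfies
\[
(S-\rho')z=\textstyle\sum_i\gamma_iz_i .
\]

\emph{Rectifier.} Build a linear stage with pole $\rho+\kappa$, gadgets $G,G'$ and signal $\xi$. The first new gadget is $G$ with its root partnered to that of $G'$. The second is $G$ partnered to another copy of $G$. Both partners lose the same amount through their common edge, so their difference is unchanged. Since $\min(L,L-\xi)=L-\xi_+$, the new signal satisfies
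\[
(S-\rho)z=\kappa\,\xi_+ .
\]

We claim that every gate $g$ of $\mathcal N$, on input $x$, has a pair with $(S-\rho)z=cg$ for a known rational $c>0$. The trigger handles the input. Let $g=(\sum F_ig_i)_+$, where $g_i$ has signal $z_i$ and constant $c^{(i)}$. Each rational function
\[
(S-\rho-\kappa)(S-\rho)F_i/c^{(i)}
\]
is proper. By partial fractions, it is a combination of $1$ and powers of $(S-\rho')^{-1}$, with $\rho'\in\{\rho,\rho\sigma_1,\rho\sigma_2\}$. Successive linear stages apply these powers to $z_i$, up to known factors. Feed the results to a rectifier with the partial-fraction coefficients, corrected by those factors. Multiplying all coefficients by a suitable $2^i/3^j$ makes them even and small enough. Then $\xi$ is a positive multiple of $\sum F_ig_i$, which proves the claim.

One more linear stage gives a final pair, with roots $+$ and $-$ and signal
\begin{equation}\label{eq:out}
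L_+-L_-=c_*\,\mathcal N(x)/(S-\rho)^2,\qquad c_*>0 .
\end{equation}
We require $\Lambda\ge1/c_*$. Every use of a gadget takes fresh copies, so the result is two trees of elementary size. Each working node has an even number of children, and $1-\rho_v$ is odd exactly when it has a partner. Its total rate is therefore even.

\emph{Step 3: completing the tree.}
Give trigger nodes $1$ and $2$ the levels $1$ and $2$. Give each new root a level one higher than all nodes in its children's gadgets. A node of level $\ell$ starts at $\Lambda^\ell$, and has
\[
\alpha_v=\begin{cases}3.6,&\ell=1,\\3.5,&\ell=2,\\3.4-0.4\,\ell/Z,&\ell\ge3.\end{cases}
\]
Let $\beta_v=4.1$ for nodes with pole $\lambda+\kappa$, and $\beta_v=4$ for the others. Attach the clock at an odd rate $(\beta_v-\alpha_v+O(\eta))\omega$, depending only on $(\alpha_v,\beta_v)$. Every working node then has private rate at least $\omega$.

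Add a parent $o$ of $+$ at rate $\kappa$, and a parent $o'$ of $-$ at rate $5\kappa$. Join $o$ to $o'$ at rate $\kappa$. Their private rates are $2\kappa$ and $4\kappa$, and their initial values are $\Lambda^{Z+2}$ and $\Lambda^{Z+1}$, respectively. All totals are even and sum to $O(Zr\omega)\le1/2$, so this is a tree system.

\emph{Step 4: the order of the nodes.}
The private rates alone give
\[
L_\pm(k)\le\Lambda^Z(1-\omega)^k,\quad L_{o'}(k)\le\Lambda^{Z+1}(1-4\kappa)^k .
\]
Substituting in \eqref{eq:tree} and summing geometric series yields
\begin{align*}
L_{o'}(k)&\ge\tfrac12\Lambda^{Z+1}(1-5\kappa)^k,\\
L_o(k)&\ge\tfrac12\Lambda^{Z+2}(1-2\kappa)^k .
\end{align*}
Hence $L_o\ge L_{o'}\ge L_\pm$ at all times.

We show by induction on $k\le4T$ that each child of a working node is at most $1/\Lambda$ times that node. While this holds, children and partners contribute only $O(\eta)$ to any speed. The speed of $v$, with clock center $a$, is then
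\begin{equation}\label{eq:speed}
\alpha_v+(\beta_v-\alpha_v)\min(1,a/L_v)+O(\eta).
\end{equation}
Before $T$ the clock has speed $4+O(\eta)$. The ratios of clock to node, of child to parent, and of trigger node $1$ to node $2$ all start at or below $1/\Lambda$. By \eqref{eq:speed} they decrease, because the relevant speeds differ by at least $\min(0.1,0.4/Z)-O(\eta)>0$.

For later times write $\tau=k/T$. While $a\le L_v$, Lemma~\ref{lem:clock} and \eqref{eq:large} give $-\ln a/(\omega T)=2\tau+2+O(\eta)$. So $L_v/a$ falls to $\Lambda$ at $\tau=\tau_v+O(\eta)$, where
\[
\tau_v=2/(\alpha_v-2)\in[5/4,2].
\]
The speed of $v$ now exceeds that of $a$ by at least $1/2$. Within $O(\omega^{-1}\ln\Lambda)$ further steps, $L_v$ falls below $a$, and it stays there. Consequently
\begin{equation}\label{eq:profile}
\begin{gathered}
-\ln L_v(k)/(\omega T)=\Phi_v(\tau)+O(\eta),\\
\Phi_v(\tau)=\max\{\alpha_v\tau,\ \beta_v\tau-(\beta_v-\alpha_v)\tau_v\}.
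\end{gathered}
\end{equation}
For $\beta_v=4$ the second entry is $4\tau+2-4/(\alpha_v-2)$. For $\tau\ge1$, both entries then have derivative at least $1$ with respect to $\alpha_v$. The profile $\Phi$ of a child thus exceeds that of its parent by at least $0.4/Z$. With \eqref{eq:large}, this keeps their ratio below $1/\Lambda$ and closes the induction.

In particular, \eqref{eq:ideal} holds exactly on $[5T/2,4T]$. Trigger node $1$ has late profile $4\tau-0.5$. Node $2$ has late profile $4.1\tau-0.8$ in the first gadget, and $4\tau-2/3$ in the second. So $L_1\le L_2$ throughout $[0,4T]$ in the second gadget. In the first, $L_1$ first exceeds $L_2$ at a time $K$ with
\begin{equation}\label{eq:K}
K=(3+O(\eta))T,\quad L_2(K)=e^{-(11.5+O(\eta))\omega T}.
\end{equation}

Up to time $4T$ a gadget is unaffected by its parent, so all copies of it evolve identically. The two trigger roots agree through time $K$. By induction on the construction, so do the two roots of every pair. All signals therefore vanish until after \eqref{eq:ideal} has taken effect, and \eqref{eq:out} holds on $[0,4T]$.

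\emph{Step 5: the input.}
In the first trigger gadget, $D=L_1-L_2$ satisfies
\[
SD=(\rho+\kappa)D+(\rho-\lambda)L_2 .
\]
So $D$ stays positive from $K$ on, and there $SL_2=\lambda L_2$. It follows that $Q(S)x=c_1\imp_{K-2}+c_2\imp_{K-1}$, where
\[
c_1=D(K),\qquad c_2=(\rho-\lambda)L_2(K)-\lambda D(K).
\]
Substituting the step from $K-1$ to $K$ gives
\[
c_2=-\big((\rho-\lambda)\kappa+\lambda(\rho+\kappa)\big)D(K-1)\ge0 .
\]
Also $c_1+c_2\ge(\rho-\lambda)L_2(K)$. By Lemmas~\ref{lem:arith} and~\ref{lem:pulse}, $\mathcal N(x)$ consists of at most two impulses, at times no later than $K+t+4$. They have the sign of $2y-1$, and their total magnitude is at least $c_0(c_1+c_2)\rho^{t+6}$.

\emph{Step 6: reading the limit.}
The filter in \eqref{eq:out} has a nonnegative impulse response. By \eqref{eq:large} and \eqref{eq:K}, the sum of $L_+-L_-$ over $[0,4T]$ has the sign of $2y-1$ and magnitude at least $e^{-12\omega T}$.

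The order of the nodes may break down after $4T$. However, $\Phi_\pm(4)\ge14$, and the private rates continue to act, so
\[
\sum_{k>4T}\big(L_+(k)+L_-(k)\big)\le e^{-13\omega T}.
\]
Writing $\Sigma_v=\sum_{k\ge0}L_v(k)$, we conclude that $\Sigma_+-\Sigma_-$ has the sign of $2y-1$.

Sum \eqref{eq:tree} over all times for $o'$ and for $o$:
\begin{align*}
L_{o'}(0)&=5\kappa\Sigma_{o'}+5\kappa\Sigma_-,\\
L_o(0)&=2\kappa\Sigma_o+\kappa\Sigma_{o'}+\kappa\Sigma_+ .
\end{align*}
Apply Lemma~\ref{lem:real}, and let $e$ be the edge belonging to $o$. Eliminating $\Sigma_{o'}$ gives
\[
d_e(\infty)=\frac{h}{2\kappa}\Big(L_o(0)-\frac{L_{o'}(0)}5\Big)-\frac h2(\Sigma_+-\Sigma_-).
\]
Take the first term as $\bar\epsilon_e$, and set all other error bounds to zero. The instance is certified exactly when $y=0$. It is constructed in elementary time, since $y$, $t$, $K$ and $T$ are never computed.
\end{proof}

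\begin{corollary}
Certification has no elementary-time algorithm. Neither the number of digits of the limit, written in lowest terms, nor the starting time of the last regime has an elementary bound in the input length.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:tower} and the time hierarchy theorem. With an elementary bound on the digits, \eqref{eq:geo} would let us recover the limit exactly from an elementary number of iterations. By \eqref{eq:closed}, an elementary bound on the start of the last regime would give one on the digits.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

The sensitivity recursion has a closed form, and for rational weights its limit is rational. The number of linear regimes is bounded by the graph alone. Their durations, however, can grow so quickly that testing the exact limit is \Tower-complete. A method that must return a critical perturbation exactly, in elementary time on every instance, therefore cannot always return this one. For guidance applications, \eqref{eq:geo} shows that $O(N\log(1/\varepsilon))$ iterations give allowable bounds within $\varepsilon s_e(0)$ of the limit.

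Our hard instances are sparse and very large. We have not determined whether hardness persists when the weights are planar distances between vehicles and targets. The true growth of the number of regimes is also open.

\end{document}
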